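# How Gentle Is a Global Thermostat? Equilibrium Time Correlations in Truncated Lennard-Jones Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare Newtonian and thermostatted dynamics for $N$ particles in a periodic box with a smoothly truncated interaction of Lennard-Jones type. The thermostat may be any stationary scheme which preserves the canonical measure and rescales all momenta by a common factor, such as the Nosé-Hoover, Hoover-Langevin or stochastic velocity rescaling method. At every density and temperature, single-particle correlation functions change by $O(1/N)$ on bounded time intervals, with a constant that does not depend on the thermostat or on its strength. This order is sharp. For collective observables we assume two static properties, a law of large numbers and normal fluctuations, and we prove both at low density. Under these assumptions the error is asymptotically of rank one. It vanishes for the shear stress and the energy current, but not in general. Nevertheless, every finite Newtonian Green-Kubo coefficient, defined as an Abel limit after the thermodynamic limit, is reproduced exactly. For Hoover-Langevin dynamics the rank-one term is computed explicitly.

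**Keywords** Time correlation functions · Green-Kubo formula · Temperature control · Molecular dynamics · Thermodynamic limit

## 1 Introduction

A thermostat alters Newton's equations in order to fix the temperature. The resulting trajectories are nonetheless used to measure diffusion constants and viscosities, which are properties of the unaltered equations. This paper estimates the error made in doing so.

Let $H(q,p)=\frac12|p|^2+V(q)$ describe $N$ particles with $n=3N$ degrees of freedom. Let $\Phi_t$ be the Newtonian flow and $\pi\propto e^{-H}$ the canonical measure, in units where $k_BT=1$. Write $f_t=f\circ\Phi_t$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$. If $Z(t)$ is a stationary thermostatted trajectory, the quantity of interest and the quantity measured are

$$C_{f,g}(t)=\langle f,g_t\rangle,\qquad C^Z_{f,g}(t)=\mathbb E\,f(Z(0))\,g(Z(t)). \tag{1}$$

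A hat denotes the Laplace transform, $\hat C(\lambda)=\int_0^\infty e^{-\lambda t}C(t)\,dt$. Up to normalization, the Green-Kubo coefficient of a current $J$ is the limit of $\hat C_{J,J}(\lambda)$ as first $N\to\infty$ and then $\lambda\to0$.

Langevin dynamics applies friction and noise to each particle, and its effect on (1) persists as $N$ grows. Leimkuhler, Noorizadeh and Theil [11], following [17], studied the Hoover-Langevin equations

$$\dot q=p,\qquad \dot p=-\nabla V-\xi p,\qquad d\xi=\frac{|p|^2-n}{\mu}\,dt-\gamma\xi\,dt+\sigma\,dW, \tag{2}$$

where $\mu>0$, $\gamma=\mu\sigma^2/2$ and $W$ is a scalar Brownian motion. The case $\sigma=0$ is Nosé-Hoover dynamics. They proved ergodicity for non-resonant harmonic systems. They called the method *gentle* because, in a computation with three particles, it changed a velocity autocorrelation function very little.

The expectation that such thermostats cause errors of order $1/N$ goes back to formal expansions and simulations by Evans and Morriss [6] and Evans and Holian [5]. It is supported by a short-time analysis [10] and by numerical studies [1, 4]. On the other hand, the preprint [8] reports and models a large resonant effect of the thermostat on the bulk viscosity measured at a finite driving frequency. The closest rigorous work known to us is by Gallavotti and Presutti [7]; see also [16]. In a nonequilibrium setting, for bounded nonnegative pair potentials and in the absence of phase transitions, they show that isokinetic and frictionless reservoirs produce the same local trajectories in the thermodynamic limit. Convergence of local trajectories does not give the rate $1/N$. Nor does it control fluctuations of sums over all particles, on which viscosities and conductivities depend.

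We treat these questions for truncated potentials of Lennard-Jones type, and for all stationary canonical thermostats that rescale the momenta by a common factor. Theorem 1 gives the sharp bound $O(1/N)$ for single-particle observables at fixed times, at any density and temperature. The results for collective observables need two static hypotheses, which Theorem 2 establishes at low density. Under these hypotheses, Theorem 3 identifies the error up to $o(1)$, and Theorem 4 shows that it leaves finite Green-Kubo coefficients unchanged. Theorem 5 evaluates the error for (2) and shows that it can be of order one. Our formula is a dynamical analogue of the ensemble correction of Lebowitz, Percus and Verlet [9], and an equilibrium counterpart of the effect reported in [8].

The main device is to average an observable over the length of $p$. The thermostat cannot act directly on such an average, so every estimate reduces to one for the Newtonian flow. To control that flow we use invariance of the Gibbs measure, as in the theory of infinite systems [12], and an iteration in a scale of spaces in the manner of Ovsyannikov [13].

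## 2 Equations of Motion and Equilibrium Estimates

Let $\Lambda=(\mathbb R/L\mathbb Z)^3$. The density $\rho=N/L^3$ is fixed and $N$ is large. Let $q_{ij}$ be the shortest representative of $q_i-q_j$, and let $V=\sum_{i<j}\varphi(q_{ij})$. Throughout the paper $\varphi$ is radial, smooth away from the origin and zero for $|x|\ge1$, and

$$\varphi(x)\ge c|x|^{-12}-K,\qquad |\nabla^k\varphi(x)|\le K_k|x|^{-12-k}\qquad(0<|x|\le1,\ k\ge0). \tag{3}$$

After a choice of units, this covers the Lennard-Jones potential with any smooth cutoff, at any temperature. The letters $c,K$ denote positive constants which may change from line to line. They may depend on $\varphi$, $\rho$, the observables and the exponents of norms, but never on $N$ or on the thermostat.

Conservation of energy prevents collisions, so $\Phi_t$ is a smooth flow. Its generator $X=X_1+X_2$ is skew-adjoint on $L^2(\pi)$. Here and below

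$$X_1=p\cdot\nabla_q,\qquad X_2=-\nabla V\cdot\nabla_p,\qquad D=p\cdot\nabla_p .$$

**Definition 1** A *global thermostat* is a stationary measurable process $Z(t)=(q(t),p(t))$, $t\in\mathbb R$, with one-time law $\pi$, whose paths almost surely have the following properties. There are no collisions and $p\ne0$. The position $q$ and the direction $\omega=p/|p|$ are locally absolutely continuous, and

$$\dot q=p,\qquad \dot\omega=-\frac{\nabla V-(\omega\cdot\nabla V)\,\omega}{|p|}. \tag{4}$$

These are Newton's equations for $q$ and $\omega$. No equation is imposed on $|p|$, which may jump or depend on auxiliary variables and on the past.

The stationary solution of (2) is a global thermostat for all $\mu$ and $\sigma$. In it, $\xi(t)$ is a centred Gaussian of variance $1/\mu$, independent of $Z(t)$ [11]. The momentum never vanishes, because the time derivative of $\log|p|$ is integrable. Nosé-Hoover chains, continuous stochastic velocity rescaling [3, 4] and the Newtonian flow itself are further examples.

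**Definition 2** A function $w(x,p,p')$ is *admissible* if it is smooth for $x\neq0$, vanishes for $|x|\ge1$, and it and each of its derivatives are bounded by polynomials in $|x|^{-1},|p|,|p'|$. Let $w$ be admissible, let $g$ be smooth with polynomially bounded derivatives, and put

$$a_i=g(p_i)+\sum_{j\ne i}w(q_{ij},p_i,p_j),\qquad A=N^{-1/2}\sum_i(a_i-\mathbb Ea_i).$$

We call $a=a_1$ a *particle observable* and $A$ a *collective observable*.

The velocity of a particle and the force on it are of the first kind. The fluctuations of the energy, the stress tensor and the energy current are of the second.

Two particles are *neighbours* if $|q_{ij}|\le1$. Let $n_i$ be the number of neighbours of $i$, and let $\theta_i\geq n_i$ be the sum of $|q_{ij}|^{-12}$ over them. The first lemma is a superstability estimate in the spirit of [15], which we obtain from Widom's insertion argument [18].

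**Lemma 1** *There is $\alpha>0$ such that $\mathbb Ee^{\alpha\theta_1}\le K$. Moreover, every configuration of $m$ particles satisfies $V\ge c\sum_i\theta_i-Km$, with constants that depend only on $\varphi$.*

*Proof* Divide $\Lambda$ into equal cubes of side between $1/4$ and $1/2$, with occupation numbers $\nu_x$. The particles of one cube and their neighbours lie in at most $k_0$ nearby cubes, where $k_0$ is an absolute constant. Comparing with the fullest of these cubes gives, for increasing $F\ge0$,

$$\sum_iF(n_i)\le k_0\sum_x\nu_xF(k_0\nu_x).$$

A cube with $\nu\ge2$ particles contains two neighbours at distance at most $K\nu^{-1/3}$, and hence a particle with $\theta_i\ge c\nu^4$. Therefore, for any positive $K,\alpha,\varepsilon$, there is $K'$ such that every configuration of $m$ particles satisfies

$$\sum_in_i\le K'm+\varepsilon\sum_i\theta_i,\qquad \sum_ie^{Kn_i}\le K'm+\tfrac12\sum_ie^{\alpha\theta_i}. \tag{5}$$

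Put $U_i=\sum_{j\ne i}\varphi(q_{ij})$. By (3), $U_i\ge c\theta_i-Kn_i$, so the first inequality in (5) gives the bound on $V$. With $\alpha=c/2$ we also have $e^{\alpha\theta_i}\le e^{U_i}+e^{Kn_i}$. The second inequality in (5) then gives

$$\sum_ie^{\alpha\theta_i}\le2\sum_ie^{U_i}+2K'N.$$

It remains to bound $\mathbb Ee^{U_1}=|\Lambda|\mathcal Z_{N-1}/\mathcal Z_N$, where $\mathcal Z_m$ is the configurational partition function. Fix $q_2,\dots,q_N$. For a small $c$ and a large $K$, three quarters of $\Lambda$ lies at distance at least $c$ from all these points, and three quarters has at most $K$ of them within distance one. Thus $U_1\le K$ for $q_1$ in half of $\Lambda$, and $\mathcal Z_N\ge c|\Lambda|\mathcal Z_{N-1}$. □

For a *field* $u=(u_1,\dots,u_N)$ of random vectors, put $\|u\|_r=(\mathbb E\,N^{-1}\sum_i|u_i|^r)^{1/r}$. For a single random variable $\|\cdot\|_r$ is the $L^r$ norm, and $\|\cdot\|=\|\cdot\|_2$.

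**Lemma 2** *Let $m_{ij}=m_{ji}\ge0$ be random, with row sums $m_i$. If $1<r,s,\ell<\infty$ and $1/r=1/\ell+1/s$, then*

$$\Big\|\Big(\sum_jm_{ij}|u_j|\Big)_i\Big\|_r\le\|m\|_\ell\,\|u\|_s .$$

*Proof* Let $r'$ be conjugate to $r$, and let $\|y\|_{r'}=1$. The exponents $a=(1-1/\ell)r'$ and $b=(1-1/\ell)s$ are conjugate. By symmetry and two applications of Hölder's inequality,

$$\mathbb E\frac1N\sum_{i,j}m_{ij}|y_i||u_j|\le\Big(\mathbb E\frac1N\sum_im_i|y_i|^a\Big)^{1/a}\Big(\mathbb E\frac1N\sum_jm_j|u_j|^b\Big)^{1/b}\le\|m\|_\ell\|u\|_s .$$

The claim follows by duality. □

**Lemma 3** *For a particle observable $a$, for $Y\in\{X_1,X_2,D\}$ and for $1<r<\infty$,*

$$\|Y(a\circ\Phi_t)\|_r\le K\exp(K|t|^{12/5}).$$

*Proof* The field $y_i(t)=Y(q_i\circ\Phi_t)$ solves the variational equation

$$\ddot y=-\mathsf H(t)y,\qquad(\mathsf H(t)y)_i=\sum_{j\ne i}\nabla^2\varphi(q_{ij}(t))(y_i-y_j).$$

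The initial data $(y,\dot y)$ are $(p,0)$, $(0,-\nabla V)$ or $(0,p)$. By Lemma 1, each of their norms is bounded uniformly in $N$.

The row sums of $|\nabla^2\varphi(q_{ij})|$ are at most $K\theta_i^{7/6}$. By Lemma 1 and invariance of $\pi$, their $\ell$-norm is at most $K\ell^{7/6}$ at every time. Lemma 2 gives

$$\|\mathsf H(t)u\|_r\le K(1/r-1/s)^{-7/6}\|u\|_s\qquad(1<r<s<\infty), \tag{6}$$

where $K$ is independent of $r$ and $s$. Write $y=\sum_{k\ge0}y^{(k)}$, where

$$y^{(0)}(t)=y(0)+t\dot y(0),\qquad y^{(k+1)}(t)=-\int_0^t(t-s)\,\mathsf H(s)y^{(k)}(s)\,ds. \tag{7}$$

For $k\ge1$ apply (6) $k$ times, moving the reciprocal exponent from $1/(2r)$ to $1/r$ in equal steps. This yields

$$\|y^{(k)}(t)\|_r\le K(1+|t|)\frac{(Kk^{7/6}t^2)^k}{(2k)!}\le K(1+|t|)\,(Kt^2k^{-5/6})^k. \tag{8}$$

The sum over $k$ is at most $K\exp(K|t|^{12/5})$. One more application of (6) gives the same bound for $\dot y$.

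Finally, $Y(a_i\circ\Phi_t)$ is linear in $(y_i,\dot y_i)$ and in the $(y_j,\dot y_j)$ of the neighbours of $i$ at time $t$. The coefficients are $\nabla g(p_i)$ and the first derivatives of $w$. The latter are dominated by the symmetric kernel $K(|q_{ij}|^{-1}+|p_i|+|p_j|)^K\mathbf 1_{|q_{ij}|\le1}$, whose row sums have bounded moments of every order by Lemma 1. Lemma 2 and exchangeability of the particles complete the proof. □

## 3 Single-Particle Observables

**Theorem 1** *Let $\varphi$ satisfy the assumptions of Sect. 2, let $\rho>0$, and let $a,b$ be particle observables. There are $K$ and $N_0$ such that, for all $N\ge N_0$, all $t\in\mathbb R$ and every global thermostat $Z$,*

$$|C^Z_{a,b}(t)-C_{a,b}(t)|\le\frac KN\exp(K|t|^{12/5}). \tag{9}$$

*The order $1/N$ is sharp. If $Z$ is given by (2) with $\mu/n$ and $\gamma$ fixed, and $a$ is a component of $p_1$, then, uniformly in $N$,*

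$$C^Z_{a,a}(t)-C_{a,a}(t)=-\frac{t^2}{2\mu}\big(1+O(\sqrt t)\big)\qquad(t\downarrow0). \tag{10}$$

No assumption is made about phase transitions or ergodicity, and (9) remains valid if the coupling strength grows arbitrarily fast with $N$. Both correlation functions are bounded, so the difference of their Laplace transforms also tends to zero for each $\lambda>0$. Hence the self-diffusion coefficient, defined by the iterated limit of Sect. 1, is the same for both dynamics whenever it exists.

To prepare the proof, write $P=|p|$ and let $\chi$ be its law under $\pi$. Since $P$ is independent of $(q,\omega)$, the operator

$$\Pi f(q,p)=\int f(q,P'\omega)\,\chi(dP')$$

is an orthogonal projection. Put $Q=I-\Pi$. The Gaussian Poincaré inequality, applied to radial functions, gives

$$\|Qf\|\le\|P^{-1}Df\|. \tag{11}$$

We also define

$$Rf(q,p)=\int\Big[\Big(\frac P{P'}-1\Big)X_1f+\Big(\frac{P'}P-1\Big)X_2f+\frac{p\cdot\nabla V}{P^2}\,Df\Big]\chi(dP'), \tag{12}$$

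where the three derivatives of $f$ are evaluated at $(q,P'\omega)$. Under $\pi\otimes\chi$ this point has law $\pi$.

For each $r<\infty$ and large $N$, the three coefficients in (12) are $O(N^{-1/2})$ in $L^r(\pi\otimes\chi)$. Indeed, $P^2$ and $P'^2$ are chi-squared with $n$ degrees of freedom. Given $q$, the variable $p\cdot\nabla V$ is Gaussian with variance $|\nabla V|^2$, and $|\nabla V|^2/N$ has bounded moments by Lemma 1.

**Lemma 4** *Let $f,g$ be particle or collective observables, and put $\delta_T(f)=\sup_{|t|\le T}(\|Qf_t\|+\|Rf_t\|)$. For every global thermostat and every $t\in\mathbb R$, almost surely*

$$f(Z(t))-f_t(Z(0))=Qf(Z(t))-Qf_t(Z(0))+\int_0^tRf_{t-s}(Z(s))\,ds. \tag{13}$$

*Moreover, for $|t|\le T$,*

$$|C^Z_{g,f}(t)-C_{g,f}(t)|\le(2+T)^2\,\delta_T(f)\,\delta_T(g). \tag{14}$$

*Proof* Fix $P'$. By (4), the derivative of $f(q(s),P'\omega(s))$ with respect to $s$ is

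$$\frac P{P'}X_1f+\frac{P'}PX_2f+\frac{p\cdot\nabla V}{P^2}Df. \tag{15}$$

If $f$ is replaced by $f_{t-s}$, the term $-Xf_{t-s}$ is added, and we obtain the integrand of $Rf_{t-s}$. Integrating over $s$ and $P'$ proves (13). Lemma 3 justifies the use of Fubini's theorem. Since every $Z(s)$ has law $\pi$, it follows that

$$\|f(Z(t))-f_t(Z(0))\|\le(2+T)\,\delta_T(f)\qquad(|t|\le T). \tag{16}$$

Next apply (15) along the Newtonian flow. It shows that $\Pi f$ lies in the domain of $X$, with $X\Pi f=\Pi Xf+Rf$. Consequently

$$\langle\Pi g,Rf\rangle=-\langle\Pi g,XQf\rangle=\langle X\Pi g,Qf\rangle=\langle Rg,Qf\rangle,$$

and so

$$\langle g,Rf\rangle=\langle Qg,Rf\rangle+\langle Rg,Qf\rangle. \tag{17}$$

The same identity holds for time translates of $f$ and $g$.

To prove (14) we may assume $t\ge0$. Multiply (13) by $g(Z(0))$ and take expectations. In the terms evaluated at a time $s>0$, replace $g(Z(0))$ by $g_{-s}(Z(s))$. By (16) and stationarity, this costs at most $(2+T)(1+T)\delta_T(f)\delta_T(g)$ in total. What remains is

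$$\langle Qg_{-t},Qf\rangle-\langle Qg,Qf_t\rangle+\int_0^t\langle g_{-s},Rf_{t-s}\rangle\,ds.$$

By (17), its modulus is at most $(2+T)\delta_T(f)\delta_T(g)$. □

*Proof of Theorem 1* By (11), (12) and Hölder's inequality,

$$\|Qf\|+\|Rf\|\le KN^{-1/2}\max_Y\|Yf\|_4 .$$

Lemma 3 therefore gives $\delta_T(a)\le KN^{-1/2}\exp(KT^{12/5})$, and (9) follows from (14).

Along (2) we have $\frac d{ds}a_{t-s}(Z(s))=-\xi(s)Da_{t-s}(Z(s))$. Hence

$$C^Z_{a,a}(t)-C_{a,a}(t)=-\int_0^t\mathbb E\big[a(Z(0))\,\xi(s)Da_{t-s}(Z(s))\big]ds,$$

$$a(Z(0))=a_{-s}(Z(s))+\int_0^s\xi(s')Da_{-s'}(Z(s'))\,ds'.$$

Substitute the second identity into the first. The term containing $a_{-s}(Z(s))$ vanishes, since $\xi(s)$ is centred and independent of $Z(s)$. This leaves

$$-\int_0^t\!\!\int_0^s\mathbb E\big[\xi(s')\xi(s)\,Da_{-s'}(Z(s'))\,Da_{t-s}(Z(s))\big]\,ds'\,ds .$$

For $|s|\le1$, the variational equation gives $\|Da_s-a\|_4\le K|s|$. From (2) we get $\|a(Z(s))-a(Z(0))\|_4\le K|s|$ and $\sqrt\mu\,\|\xi(s)-\xi(0)\|_4\le K\sqrt{|s|}$. The expectation is thus $\mathbb E[\xi^2a^2]+O(\sqrt t/\mu)=\mu^{-1}(1+O(\sqrt t))$, which proves (10). □

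## 4 Collective Observables and Transport Coefficients

A thermostat disturbs each particle by an amount of order $N^{-1/2}$. In a collective observable these disturbances can add up to a term of order one. To identify that term we need two properties of the canonical measure.

**Definition 3** A field $u$ is *local of range $\ell\ge1$* if $u_i$ is a bounded measurable function, the same for all $i$ and $N$, of $p_i$ and the set $\{(q_{ij},p_j):j\ne i,\ |q_{ij}|\le\ell\}$.

The hypotheses are the following.

- **(H1)** For every local field, $\operatorname{Var}(N^{-1}\sum_iu_i)\to0$ as $N\to\infty$.
- **(H2)** Every collective observable is bounded in $L^2(\pi)$ as $N\to\infty$.

Neither refers to any dynamics. They are expected to hold in the fluid phase away from phase transitions, and we prove them in the dilute case.

**Theorem 2** *There is $\rho_0=\rho_0(\varphi)>0$ such that (H1) and (H2) hold for $\rho<\rho_0$.*

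Two collective observables play a special role, the fluctuations of the kinetic and the total energy:

$$\kappa=\frac{|p|^2-n}{\sqrt{2n}},\qquad h=\frac{2(H-\mathbb EH)}{\sqrt{2n}} .$$

The difference $v=h-\kappa$ depends only on $q$. We have $\|\kappa\|=\langle\kappa,h\rangle=1$ and $Xh=0$. The function $X\kappa=-\sqrt{2/n}\;p\cdot\nabla V$ is bounded in every $L^r$.

**Theorem 3** *Assume (H1) and (H2). Let $A,B$ be collective observables, and put $c_A=C_{\kappa,A}$. Fix $t\in\mathbb R$ and $\lambda>0$. As $N\to\infty$, uniformly over all global thermostats,*

$$A(Z(t))-A_t(Z(0))=c_A(0)h(Z(t))-c_A(t)h(Z(0))+\int_0^tc_A'(t-s)\,h(Z(s))\,ds+o(1) \tag{18}$$

*in $L^2$, and*

$$\hat C^Z_{A,B}(\lambda)=\hat C_{A,B}(\lambda)-\Theta^Z(\lambda)\,\hat C_{A,\kappa}(\lambda)\,\hat C_{\kappa,B}(\lambda)+o(1), \tag{19}$$

*where*

$$\Theta^Z(\lambda)=\frac{\lambda^2}2\int_0^\infty e^{-\lambda t}\,\mathbb E|h(Z(t))-h(Z(0))|^2\,dt\ \in\ \big[0,\,2\lambda\|h\|^2\big]. \tag{20}$$

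The leading term in (18) is $\int_0^tc_A(t-s)\,dh(Z(s))$, integrated by parts. Thus the thermostat affects a collective observable only through the heat it delivers, and it enters (19) through a single scalar function.

**Corollary 1** *Assume (H1) and (H2). Let $J$ be a collective observable which changes sign when one Cartesian coordinate of all positions and momenta is reflected, for example a shear stress or a component of the energy current. Then for each $t$,*

$$\sup_Z|C^Z_{J,J}(t)-C_{J,J}(t)|\to0 .$$

*If $\rho<\rho_0$, this supremum is $O(N^{-1+\varepsilon})$ for every $\varepsilon>0$, uniformly on bounded time intervals.*

The pressure, which determines the bulk viscosity, has no such symmetry. The next theorem needs none.

**Theorem 4** *Assume (H1) and (H2), and let $J$ be a collective observable. Let $N\to\infty$ along a sequence for which $\hat C_{\kappa,\kappa}(\lambda)$ and $\hat C_{J,J}(\lambda)$ converge for all $\lambda>0$, and denote the second limit by $\mathcal G(\lambda)$. If $\lambda\mathcal G(\lambda)\to0$ as $\lambda\to0$, then*

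$$\limsup_{N\to\infty}\ \sup_Z\big|\hat C^Z_{J,J}(\lambda)-\mathcal G(\lambda)\big|=o\big(1+\mathcal G(\lambda)\big)\qquad(\lambda\to0).$$

By Helly's theorem applied to the spectral measures, every sequence has a subsequence of the required kind. The condition $\lambda\mathcal G(\lambda)\to0$ says that $J$ has no conserved component in the limit. It holds automatically if the Newtonian Green-Kubo coefficient $\mathcal G(0+)$ exists and is finite, and in that case every global thermostat gives the same coefficient. If the condition holds and $\mathcal G$ diverges, every global thermostat gives the same leading asymptotics.

The rest of this section contains the proofs.

### 4.1 Locality

To apply (H1) to the variational equation, we approximate its solution by local fields.

**Lemma 5** *Let $u_i=Y(a_i\circ\Phi_t)$, where $Y\in\{X_1,X_2,D\}$ and $|t|\le T$. For every large integer $M$ there is a local field $u'$ of range at most $M^K$, with $|u_i'|\le M$, such that*

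$$\|u-u'\|_4\le K_kM^{-k}$$

*for every $k$ and all $L>2M^K$. The constants may depend on $T$.*

*Proof* We write $\delta$ for any quantity bounded by $Ke^{-cM}$, and take $t\ge0$, the other case being the same. A particle with $\theta_i\le M$ is at distance at least $M^{-1/12}$ from all others. Hence

$$\text{a ball of radius }\ell\ge1\text{ contains at most }K\ell^3M^{1/4}\text{ particles with }\theta_i\le M. \tag{21}$$

Given two configurations $q,q'$, we call two particles *joined* if they are neighbours in at least one of them.

*Step 1: trajectories.* Cut off $-\nabla\varphi$ near the origin to obtain a function $f^M$ which agrees with it for $|x|\ge M^{-1/12}$, and whose size and Lipschitz constant are at most $KM^{7/6}$. Let $F_i^M(q)$ be the projection of $\sum_{j\ne i}f^M(q_{ij})$ onto the ball of radius $KM^{7/6}$. It equals the true force $F_i(q)$ whenever $\theta_i\le M$.

Let $q'$ be arbitrary. Put $d_i=\min(1,|q_i-q_i'|)$ if $\theta_i(q)\le M$, and $d_i=1$ otherwise. If $d_i=1$, then $|F_i^M(q)-F_i^M(q')|\le KM^{7/6}d_i$. If $d_i<1$, this difference is at most $KM^{7/6}\sum_j(d_i+d_j)$, where $j$ runs over the particles joined to $i$.

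By (21), each $j$ is joined to at most $KM^{1/4}$ particles $i$ with $d_i<1$, since $q_i$ then lies within distance two of $q_j$ or of $q_j'$. Now sum over $i$, using $d_i\le d_j$ when $d_j=1$ and symmetry in $i,j$ when $d_j<1$. The total is at most $KM^{17/12}\sum_jd_j$. With Lemma 1 we obtain

$$\|F^M(q')-F(q(t))\|_1\le KM^{17/12}\|q'-q(t)\|_1+\delta. \tag{22}$$

Lift the positions to $\mathbb R^3$ and put $\bar p_i=p_i(0)\mathbf 1_{|p_i(0)|\le M}$. Define $q^0(t)=q(0)$ and

$$q^{k+1}(t)=q(0)+t\bar p+\int_0^t(t-s)F^M(q^k(s))\,ds .$$

Iterating (22) gives

$$\|q^k(t)-q(t)\|_1\le\delta\cosh(KM^{17/24})+K\frac{(KM^{17/12})^k}{(2k)!}.$$

Since $17/24<1$, the right side is of size $\delta$ for $k\ge M$. Put $q'=q^{M+1}$ and $p'=\dot q'$. By (22) again,

$$\|q'(t)-q(t)\|_1+\|p'(t)-p(t)\|_1\le\delta_1:=Ke^{-cM}.$$

In every iterate the displacements are at most $KM^{7/6}$. Each iteration therefore increases the range of dependence by at most $KM^{7/6}$. So $q'(t)-q(0)$ and $p'(t)$ are local fields of range at most $M^K$.

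*Step 2: coefficients.* Let $w$ be admissible, possibly matrix-valued, and put $w_{ij}=w(q_{ij},p_i,p_j)$ at time $t$. Cut off $w$ to obtain $w^M$, which agrees with $w$ when $|x|\ge1/M$ and both momenta are at most $M$, and whose size and Lipschitz constant are at most $M^K$. Put $w'_{ij}=w^M(q'_{ij},p_i',p_j')$ if both $i$ and $j$ have at most $M$ neighbours in $q'$, and $w'_{ij}=0$ otherwise. The row and column sums of $|w'|$ are at most $M^K$.

Call $i$ *bad* if, at time $t$, we have $\theta_i>M$, or $|p_i|>M$, or $|q_i-q_i'|+|p_i-p_i'|>\sqrt{\delta_1}$. The expected fraction of bad particles is $\delta$. By (21), any particle is joined to at most $KM^{1/4}\le M$ particles that are not bad. Hence the expected fraction of particles within two joins of a bad one is also $\delta$.

For any other particle $i$, the restriction on the number of neighbours is inactive, and $w$ agrees with $w^M$ on the true trajectory. Therefore

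$$m_i:=\sum_j\big(|w_{ij}-w_{ij}'|+|w_{ji}-w_{ji}'|\big)\le\delta .$$

Since $\|m\|_4\le M^K$, Hölder's inequality gives $\|m\|_2\le\delta$. Thus, for any fields $y,y'$,

$$\Big\|\Big(\sum_jw_{ij}y_j-\sum_jw'_{ij}y'_j\Big)_i\Big\|_1\le\delta\|y\|_2+M^K\|y-y'\|_1. \tag{23}$$

The same bound holds with $y_i,y_i'$ in place of $y_j,y_j'$. The coefficient $\nabla g(p_i)$ is approximated in the same way.

*Step 3: the variational equation.* In (7), truncate the initial data at size $M^2$ and replace the entries of $\mathsf H$ by their approximations from Step 2. The resulting terms are local fields. By (8) and (23), the $k$th term differs from $y^{(k)}$ by at most $M^{Kk}\delta$ in $\|\cdot\|_1$. For $k\le\sqrt M$ this is still of size $\delta$. By (8), the terms $y^{(k)}$ with $k>\sqrt M$ have total norm at most $Ke^{-\sqrt M}$, and we discard them.

Apply (23) twice more, first to $\dot y$ and then to $u$. We obtain a local field $u''$ of range at most $M^K$ with $\|u-u''\|_1\le M^Ke^{-\sqrt M}$. Let $u'$ be its projection onto $[-M,M]$. Then

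$$\|u-u'\|_4\le\|u\mathbf 1_{|u|>M}\|_4+(2M)^{3/4}\|u-u''\|_1^{1/4}.$$

By Lemma 3, the first term is $O(M^{-k})$ for every $k$. □

### 4.2 Low Density

Variance bounds in the dilute canonical ensemble are usually derived from cluster expansions such as [14]. We give a direct argument, related to disagreement percolation [2], which keeps track of the range.

*Proof of Theorem 2* A *cluster* $\Gamma$ is a connected component of the neighbour graph. Fix a particle observable $a$, possibly zero, and put $|\Gamma|_a=\sum_{i\in\Gamma}(1+|a_i|)$. Until $\rho_0$ has been chosen, $K$ depends only on $\varphi$, while $K_a$ may also depend on $a$.

Let $v_0$ be the volume of the unit ball, and suppose $\rho v_0\le1/2$. For $m\le N$ and $\Omega\subset\Lambda$, let $\pi_{m,\Omega}$ be the canonical measure of $m$ particles confined to $\Omega$. Call $(m,\Omega)$ *dilute* if $|\Omega|\ge|\Lambda|/2+v_0m$. The pair $(N,\Lambda)$ is dilute. Conditionally on the cluster $\Gamma$ of a specified particle, the other particles have law $\pi_{m-|\Gamma|,\Omega'}$, where $\Omega'$ is $\Omega$ with the unit balls around $\Gamma$ removed. This operation preserves diluteness.

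For a dilute pair, inserting particles one at a time at distance more than one from the others gives $\mathcal Z_m(\Omega)\ge(|\Lambda|/2)^k\mathcal Z_{m-k}(\Omega)$. For a cluster of size $k$, the second part of Lemma 1 bounds the momentum average of $|\Gamma|_a^2e^{-V(\Gamma)}$ by $K_aK^k$. Let $\Gamma_1$ be the cluster of particle 1, and let $S\subset\Lambda$. Summing over labels and spanning trees, we find

$$\begin{aligned}\mathbb E_{m,\Omega}\big[|\Gamma_1|_a^2;\ |\Gamma_1|=k,\ q_1\in S\big]&\le\frac{N^{k-1}}{(k-1)!}\Big(\frac2{|\Lambda|}\Big)^k|S|\,k^{k-2}v_0^{k-1}K_aK^k\\&\le K_a\frac{|S|}{|\Lambda|}(K\rho)^{k-1}.\end{aligned}$$

For small $\rho$ it follows that $\mathbb E|\Gamma_1|_a^2\le K_a$ and $\mathbb E(|\Gamma_1|-1)\le K\rho$. It also follows that the clusters meeting a given unit ball have expected total size at most $K\rho$ and expected total weight at most $K_a$.

Let $F$ be a function of unlabelled configurations in a region $\Omega_0$, such that deleting a cluster $\Gamma$ changes $F$ by at most $|\Gamma|_a$. Let $F(m,\Omega)$ be its mean under $\pi_{m,\Omega}$, for $\Omega\subset\Omega_0$. Define

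$$\alpha_1=\sup|F(m,\Omega)-F(m-1,\Omega)|,\qquad\alpha_2=\sup|F(m,\Omega)-F(m,\Omega\setminus S)|,$$

where $S$ is a unit ball and all the pairs that appear are dilute. Both suprema are finite, since $|F(m,\Omega)-F(\emptyset)|\le K_aN$.

To estimate $\alpha_1$, condition on $\Gamma_1$, of size $k$, and delete it. The resulting pair is reached from $(m-1,\Omega)$ by removing $k-1$ particles and then $k$ balls, and all intermediate pairs are dilute. Hence

$$\alpha_1\le K_a+K\rho\,\alpha_1+(1+K\rho)\,\alpha_2 .$$

To estimate $\alpha_2$, condition on the clusters that meet $S$, of total size $k$, and delete them. The remaining particles are canonically distributed outside $S$ and outside the unit balls around the deleted ones. This pair is reached from $(m,\Omega\setminus S)$ by removing $k$ particles and then $k$ balls. Hence

$$\alpha_2\le K_a+K\rho\,(\alpha_1+\alpha_2).$$

If $\rho<\rho_0(\varphi)$, these two inequalities give $\alpha_1+\alpha_2\le K_a$.

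Now take $\Omega_0=\Lambda$ and reveal the clusters successively, each time choosing the unrevealed particle with the lowest label. With the revealed particles held fixed, $F$ has the same deletion property in the remaining region. Revealing $\Gamma$ therefore changes the conditional mean of $F$ by at most $|\Gamma|_a+|\Gamma|(\alpha_1+\alpha_2)\le K_a|\Gamma|_a$. There are at most $N$ martingale increments, so

$$\operatorname{Var}F\le K_aN. \tag{24}$$

The choice $F=\sum_ia_i$ proves (H2).

Finally, let $u$ be local of range $\ell$, with $|u_i|\le1$. Take $M=\log^2N$, and let $\nu=K\ell^3M^{1/4}$ be the bound in (21). Put $\tilde u_i=u_i$ if at most $\nu$ particles lie within distance $\ell$ of $q_i$, and $\tilde u_i=0$ otherwise.

A ball of radius $\ell$ is covered by a bounded number of balls of diameter $\ell$. Adding one particle therefore changes at most $K\nu$ of the $\tilde u_i$, and (24) with $a=0$ applies to $\sum_i\tilde u_i/(K\nu)$. If $\tilde u_i\ne u_i$, some particle within distance $\ell$ of $q_i$ has $\theta_j>M$. By (21) and Lemma 1, the expected fraction of such $i$ is at most $K\nu e^{-\alpha M}$. Altogether,

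$$\operatorname{Var}\Big(N^{-1}\sum_iu_i\Big)\le K\ell^6\,\frac{\log N}N, \tag{25}$$

which proves (H1). □

### 4.3 The Rank-One Correction

For a collective observable $A$, put

$$G_Y(t)=N^{-1/2}YA_t=N^{-1}\sum_iY(a_i\circ\Phi_t).$$

Fix $r\in(2,4]$ and define

$$\eta(t)=N^{-1/2}+\max_{Y\in\{X_1,X_2,D\}}\|G_Y(t)-\mathbb EG_Y(t)\|_r .$$

By Lemma 3, $\eta$ is bounded on bounded time intervals, uniformly in $N$. Under (H1), Lemma 5 shows that $\eta(t)\to0$ for each $t$: let $N\to\infty$ first, and then $M\to\infty$.

**Lemma 6** *For $|t|\le T$ and large $N$, with $K$ depending on $T$ and $r$,*

$$\|QA_t-c_A(t)\kappa\|+\|RA_t-c_A'(t)\kappa+c_A(t)X\kappa\|\le K\eta(t).$$

*Proof* We have $c_A'(t)=-\langle X\kappa,A_t\rangle$ and $\mathbb EXA_t=0$. Gaussian integration by parts in $p$ gives

$$\mathbb EDA_t=\sqrt{2n}\,c_A(t),\qquad\mathbb EX_1A_t=-\mathbb EX_2A_t=\sqrt{n/2}\;c_A'(t).$$

In particular $c_A$ and $c_A'$ are bounded on $[-T,T]$, by Lemma 3.

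Now $Q\kappa=\kappa$, and

$$D(A_t-c_A(t)\kappa)=\sqrt N\,(G_D-\mathbb EG_D)-2c_A(t)\kappa .$$

The first estimate follows from (11) and Hölder's inequality.

In (12), replace the three derivatives of $A_t$ by their means. Since the coefficients are $O(N^{-1/2})$, this costs at most $K\eta(t)$ in $L^2$. What remains is

$$\sqrt{\frac n2}\,c_A'(t)\int\frac{P^2-P'^2}{PP'}\,\chi(dP')-c_A(t)\frac n{P^2}X\kappa .$$

Replacing the denominators $PP'$ and $P^2$ by $n$ costs a further $O(N^{-1/2})$, and gives $c_A'(t)\kappa-c_A(t)X\kappa$. □

*Proof of Theorem 3* Insert Lemma 6 into (13). The $L^2$ error is at most $K(\eta(0)+\eta(t)+|\int_0^t\eta|)$, which tends to zero and does not involve $Z$. The main term is

$$c_A(0)\kappa(Z(t))-c_A(t)\kappa(Z(0))+\int_0^t\big[c_A'(t-s)\kappa-c_A(t-s)X\kappa\big](Z(s))\,ds .$$

Since $\dot q=p$ and $Xh=0$, we have $-X\kappa(Z(s))=\frac d{ds}v(Z(s))$. Integrating the last term by parts and using $h=\kappa+v$ proves (18).

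By (H2), $\|A\|$, $\|h\|$, $c_A$ and $c_A'$ are bounded uniformly in $N$ and $t$. The remainder in (18) therefore has norm at most $K(1+|t|)$, and we may take Laplace transforms by dominated convergence.

Write $\Delta(f,g)=\hat C^Z_{f,g}(\lambda)-\hat C_{f,g}(\lambda)$. Apply (18) to $B$, multiply by $A(Z(0))$ and take expectations. Since $h$ is conserved, $\hat C_{A,h}=\langle A,h\rangle/\lambda$, and we obtain

$$\Delta(A,B)=\lambda\hat C_{\kappa,B}\,\Delta(A,h)+o(1). \tag{26}$$

Next apply (18) to $A$ at time $-t$, and multiply by $h(Z(0))$. Using stationarity and $c_A(-t)=C_{A,\kappa}(t)$, the same computation gives

$$\Delta(A,h)=\lambda\hat C_{A,\kappa}\,\Delta(h,h)+o(1). \tag{27}$$

Stationarity also gives $\lambda^2\Delta(h,h)=-\Theta^Z(\lambda)$ and the bounds in (20). Combining (26) and (27) proves (19). □

*Proof of Corollary 1* The reflection preserves $\pi$ and $\kappa$ and commutes with $\Phi_t$. Hence $c_J\equiv0$, and the first claim follows from (18) and (H2).

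Suppose $\rho<\rho_0$. Apply Lemma 5 with $M$ a small power of $N$, and then (25). This gives $\|G_Y-\mathbb EG_Y\|_2\le KN^{-1/2+\varepsilon}$ for every $\varepsilon>0$, uniformly for $|t|\le T$. Choose $r$ close to 2 and interpolate with the $L^4$ bound of Lemma 3, so that $\eta\le KN^{-1/2+2\varepsilon}$. Lemma 6 gives the same bound for $\delta_T(J)$. Since $\varepsilon$ is arbitrary, (14) completes the proof. □

*Proof of Theorem 4* Let $\nu_J^N$ and $\nu_\kappa^N$ be the spectral measures of $J$ and $\kappa$ for the self-adjoint operator $-iX$. They are even and have bounded mass, and

$$\hat C_{J,J}(\lambda)=\int\frac{\lambda}{\lambda^2+\zeta^2}\,\nu_J^N(d\zeta)=\lambda\|(\lambda-X)^{-1}J\|^2 .$$

By Helly's theorem and uniqueness of the Stieltjes transform, they converge vaguely to finite measures $\nu_J$ and $\nu_\kappa$. The assumption on $\mathcal G$ means that $\nu_J(\{0\})=0$.

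Let $0<\varepsilon'<\varepsilon$. In $\hat C_{\kappa,J}=\langle\kappa,(\lambda-X)^{-1}J\rangle$, split the spectrum at $|\zeta|=\varepsilon'$ and $|\zeta|=\varepsilon$. The Cauchy-Schwarz inequality gives

$$|\hat C_{\kappa,J}|\le\frac{\nu_J^N(|\zeta|\le\varepsilon')^{1/2}}\lambda+\nu_\kappa^N(\varepsilon'\le|\zeta|\le\varepsilon)^{1/2}\Big(\frac{\hat C_{J,J}}\lambda\Big)^{1/2}+\frac{\|J\|}\varepsilon .$$

The same bound holds for $\hat C_{J,\kappa}$. Let $N\to\infty$, using upper semicontinuity of the mass of compact sets, and then let $\varepsilon'\to0$. By (19) and (20),

$$\limsup_{N\to\infty}\sup_Z|\hat C^Z_{J,J}(\lambda)-\mathcal G(\lambda)|\le K\,\nu_\kappa(0<|\zeta|\le\varepsilon)\,\mathcal G(\lambda)+\frac{K\lambda}{\varepsilon^2},$$

with $K$ independent of $\lambda$ and $\varepsilon$. Choose $\varepsilon=\lambda^{1/4}$. Since $\nu_\kappa(0<|\zeta|\le\varepsilon)\to0$ as $\varepsilon\to0$, the theorem follows. □

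## 5 Temperature Control

For Hoover-Langevin dynamics the function $\Theta^Z$ can be found explicitly. Put

$$\tau(\lambda)=\frac{\mu(\lambda+\gamma)}{2n}.$$

**Theorem 5** *Assume (H1) and (H2), and let $Z$ be the stationary solution of (2). For collective observables $A,B$ and fixed $\lambda>0$,*

$$\hat C^Z_{A,B}=\hat C_{A,B}-\frac{\hat C_{A,\kappa}\,\hat C_{\kappa,B}}{\tau+\hat C_{\kappa,\kappa}}+o(1) \tag{28}$$

*as $N\to\infty$, uniformly in $\mu>0$ and $\sigma\ge0$. If $\mu/n$ and $\gamma$ are fixed, then also*

$$\hat C_{A,B}=\hat C^Z_{A,B}+\frac{\hat C^Z_{A,\kappa}\,\hat C^Z_{\kappa,B}}{\tau-\hat C^Z_{\kappa,\kappa}}+o(1), \tag{29}$$

$$\lim_{\lambda\to0}\limsup_{N\to\infty}\Big|\hat C^Z_{\kappa,\kappa}(\lambda)-\frac{\mu\gamma}{2n}\Big|=0. \tag{30}$$

Formula (29) expresses the Newtonian correlations through quantities measured in the thermostatted system alone. By (30), the integrated autocorrelation time of the kinetic energy is $\mu\gamma/(2n)$, whatever the potential. The user can make this time as short as desired while Theorems 1 and 4 continue to hold. Without a thermostat the same time is infinite, because $\kappa$ has a conserved component. In particular, the correction in (19) does not vanish in general.

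*Proof* Put $\tilde h=v+\sqrt{n/2}\,\log(P^2/n)$. Then

$$\|\tilde h-h\|=O(N^{-1/2}),\qquad X\tilde h=\Big(\frac n{P^2}-1\Big)X\kappa,\qquad D\tilde h=\sqrt{2n}.$$

Along (2), the derivative of $\tilde h$ is $X\tilde h-\xi D\tilde h$. Hence, in $L^2$ and uniformly in the parameters,

$$h(Z(t))-h(Z(0))=-\sqrt{2n}\int_0^t\xi\,ds+O\big((1+t)N^{-1/2}\big).$$

The function $m(t)=\mathbb E[\kappa(Z(0))\xi(t)]$ satisfies $m(0)=0$ and, for $t\geq0$,

$$m'=\frac{\sqrt{2n}}\mu C^Z_{\kappa,\kappa}-\gamma m .$$

Taking Laplace transforms in these two relations gives

$$\lambda\Delta(\kappa,h)=-\hat C^Z_{\kappa,\kappa}/\tau+o(1).$$

Write $k=\hat C_{\kappa,\kappa}(\lambda)$ and $\Theta=\Theta^Z(\lambda)$. By (27), the left side is $-k\Theta+o(1)$. By (19), $\hat C^Z_{\kappa,\kappa}=k-k^2\Theta+o(1)$. Therefore

$$k(\tau+k)\Theta=k+(1+\tau)\,o(1).$$

Since $h$ is conserved and $\langle\kappa,h\rangle=1$, the spectral measure of $\kappa$ has mass at least $\|h\|^{-2}$ at zero. Thus $k\ge1/(\lambda\|h\|^2)$. It follows that $\Theta=(\tau+k)^{-1}+o(1)$ uniformly in $\tau>0$, which proves (28).

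Taking one or both of the observables in (28) to be $\kappa$, we obtain, up to $o(1)$,

$$\hat C^Z_{A,\kappa}=\frac{\tau\,\hat C_{A,\kappa}}{\tau+k},\qquad\hat C^Z_{\kappa,B}=\frac{\tau\,\hat C_{\kappa,B}}{\tau+k},\qquad\tau-\hat C^Z_{\kappa,\kappa}=\frac{\tau^2}{\tau+k}.$$

For fixed $\tau$ the last expression is bounded away from zero, because $k\le1/\lambda$. Substitution into (28) gives (29). The last identity, together with $k\ge c/\lambda$, also gives (30). □

## 6 Conclusion

For truncated Lennard-Jones systems in equilibrium, every global thermostat is gentle for single-particle observables: the error at a fixed time is $O(1/N)$ at any state point and any coupling strength. Under (H1) and (H2), the error for collective observables is asymptotically of rank one. It is absent from the shear stress and the energy current, and it leaves finite Green-Kubo coefficients unchanged. For Hoover-Langevin dynamics with $\mu/n$ and $\gamma$ fixed, it can be subtracted by means of (29).

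Hypotheses (H1) and (H2) have been proved here only at low density. All results concern the exact stationary dynamics, with the thermodynamic limit taken before the long-time limit. We have not shown that the Newtonian transport coefficients exist, nor addressed the ergodicity needed to estimate $C^Z$ from a single trajectory.
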